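# How fast can the constraint violation of a single-loop stochastic penalty method decay?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method AdaSSP of Zuo, Wang and Wang keeps its penalty parameter only while a moving average of the observed constraint violations decreases geometrically. We determine how fast this average can decrease for any method when the constraints are $C^r$, $r\ge2$. For $2r/3\le p<r$, we show that the best worst-case KKT residual compatible with violations $\mathcal O(k^{-p})$ is $\tilde\Theta(K^{p/r-1})$ after $K$ rounds. For $p>r$, no worst-case convergence guarantee is possible. On a fixed noisy problem the critical exponent is $3r/2$. Any faster decay almost surely prevents convergence on a family of nondegenerate problems in two variables, and every smaller exponent is attainable at minimizers satisfying the second-order sufficient condition. The upper bounds are achieved by an adaptive single-loop method whose penalty parameter is bounded on every sample path. For $r=2$, it combines the rate $\tilde{\mathcal O}(K^{-1/3})$ with violations that are surely $\mathcal O(k^{-4/3})$.

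**Keywords:** Constrained stochastic optimization · Adaptive penalty parameter · Constraint violation · Lower bounds · Oracle complexity

**MSC codes:** 90C30 · 90C15 · 90C60 · 65K05

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ f(x)=\mathbb E_\xi[F(x;\xi)]\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I,\tag{1}$$

where all functions are smooth and possibly nonconvex. The gradient of $f$ can only be sampled, while the constraints can be evaluated exactly at chosen points.

Several single-loop methods for (1) come with a rate for the constraint violation. After $K$ iterations, the stochastic SQP method analyzed by Curtis et al. [9] has expected violation $\tilde{\mathcal O}(K^{-1/2})$. O'Neill [15] improves this to $\mathcal O(K^{-1})$ by scaling the tangential and normal steps separately. O'Neill and Tang [16] recover this rate and describe it as the best known. All three obtain stationarity of order $K^{-1/4}$. Building on [1], Lu et al. [14] reach stationarity $\tilde{\mathcal O}(K^{-1/3})$ with a violation of the same order on every sample path. This stationarity rate is optimal even without constraints [3]. Sample complexity $\mathcal O(\epsilon^{-3})$ is also attained with a fixed penalty by Liu et al. [12], and with Fletcher's augmented Lagrangian by Cui et al. [8].

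For adaptive methods, the decay of the violation also decides whether the penalty parameter stays bounded. Deterministic augmented Lagrangian methods keep the parameter when the violation contracts by a fixed factor, and under regularity conditions this eventually always happens [4]. AdaSSP [20] carries the rule over to a stochastic single loop by averaging violations over the most recent half of the run. Its analysis treats bounded and unbounded penalty sequences separately, without determining which case occurs. This suggests the question studied here: *how much decay can a test on observed violations demand without preventing convergence?* Obstructions to safe online learning with unknown inequality constraints appear in [18], but we know of no earlier lower bound on this decay rate.

### 1.1 Contributions

For $C^r$ constraints and violations of order $k^{-p}$, we identify three thresholds. For $r=2$ they are $4/3$, $2$ and $3$.

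- Up to $p=2r/3$, the stationarity rate $K^{-1/3}$ is preserved (Theorem 1).
- Between $2r/3$ and $r$, the optimal rate is $K^{p/r-1}$. Beyond $r$ there is no uniform guarantee (Theorems 1 and 2).
- Beyond $3r/2$, even asymptotic convergence fails on a family of noisy problems. This threshold is sharp (Theorems 3 and 4).

In particular, a test that enforces geometric decay makes the penalty diverge on the convergent runs of that family, whichever method computes the steps. Table 1 compares the upper bounds.

**Table 1** Rates after $K$ iterations, up to logarithmic factors. MSS stands for mean-squared smoothness.

| Algorithm | Assumptions | Violation | Stationarity |
|---|---|---|---|
| SSQP [9] | LICQ everywhere | $K^{-1/2}$, in expectation | $K^{-1/4}$ |
| Two-stepsize SQP [15,16] | LICQ everywhere | $K^{-1}$, in expectation | $K^{-1/4}$ |
| Lu et al. [14] | global error bound, MSS | $K^{-1/3}$, surely | $K^{-1/3}$ |
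| AdaSSP [20] | local LICQ, MSS | $K^{-1/4}$, with high probability | $K^{-1/4}$ |
| Remark 2, $r=2$ | local LICQ | $K^{-3/2}$, surely | $K^{-1/4}$ |
| Theorem 1, $r=2$ | local LICQ, MSS | $K^{-4/3}$, surely | $K^{-1/3}$ |
| Theorem 1, $2r/3\le p<r$ | local LICQ, MSS | $K^{-p}$, surely | $K^{p/r-1}$ (optimal) |

### 1.2 Notation and organization

Norms are Euclidean or induced operator norms, and $[u]_+=\max\{u,0\}$. The columns of $\nabla c$ are the constraint gradients. We set $\mathcal K=\{0\}^{\mathcal E}\times(-\infty,0]^{\mathcal I}$ and $\varphi(x)=\operatorname{dist}(c(x),\mathcal K)$. For $z\in\mathcal K$, the normal cone $N(z)$ consists of all $\lambda$ with $\lambda_{\mathcal I}\ge0$ and $\langle\lambda,z\rangle=0$. The KKT residual is

$$\operatorname{res}(x)=\inf\{\|\nabla f(x)+\nabla c(x)\lambda\|+\|c(x)-z\|:\ z\in\mathcal K,\ \lambda\in N(z)\}.$$

**Definition 1** A *method* works in rounds. In round $k$ it chooses a *probe* $y^k$ as a measurable function of a random seed and the earlier answers, with $y^1$ the starting point. A fresh sample $\xi^k$ is drawn. The method receives $c$ and its derivatives up to order $r$ at $y^k$, together with $F(y^l;\xi^j)$ and $\nabla F(y^l;\xi^j)$ for $l,j\le k$. Its *observed violation* is

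$$A_k=\frac1{\lceil k/2\rceil}\sum_{l=\lfloor k/2\rfloor+1}^k\varphi(y^l).\tag{2}$$

Thus $k$ counts samples, and every point at which $c$ is evaluated is a probe. An output that is never evaluated may be more feasible, but a penalty test cannot observe it.

Section 2 presents our method, and Section 3 collects assumptions and lemmas. Section 4 proves the worst-case bounds and Section 5 the almost sure results. Section 6 supplies the step computation needed for $r>2$.

## 2 The paced stochastic penalty method

AdaSSP forms numbers $w_l\ge\varphi(x^{l+1})$ and averages them over the window in (2) to obtain $\bar A_k$. For a fixed $\tau\in(0,1)$, it keeps the penalty parameter if

$$\bar A_k\le\tau\bar A_{k-1}.\tag{3}$$

This particular test fails for an elementary reason.

**Lemma 1** *For odd $k>(1+\tau)/(1-\tau)$, condition (3) holds only if $\bar A_k=0$.*

*Proof* Write $k=2j+1$, so that $j>\tau(j+1)$. Since $(j+1)\bar A_k=j\bar A_{k-1}+w_k$, condition (3) reads $(j-\tau(j+1))\bar A_{k-1}+w_k\le0$. Both terms must vanish. □

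So AdaSSP has a bounded penalty only on runs that are eventually exactly feasible. Section 5 shows that no other test enforcing geometric decay can work in general.

Our method lets the step length set the pace of the violation. Fix $a\in[2/3,1)$ and put $\eta_k=k^{-a}$ and $h_k=k^{2a-1}$. Let $\operatorname{clip}_k$ be the projection onto the ball of radius $\sqrt{\eta_k}$ about $0$. We use the clipped recursive momentum of [10,13,20]:

$$g^k=(1-\eta_k)\Big(g^{k-1}+\operatorname{clip}_k\big(\nabla F(x^k;\xi^k)-\nabla F(x^{k-1};\xi^k)\big)\Big)+\operatorname{clip}_k\big(\eta_k\nabla F(x^k;\xi^k)\big).\tag{4}$$

In the algorithm, $k$ counts iterations and $\xi^k$ is the sample drawn when $x^k$ is probed. Put $\gamma_k=\max\{1,\|g^k\|\}$ and $\varphi_k(d)=\operatorname{dist}(c(x^k)+\nabla c(x^k)^{\mathrm T}d,\mathcal K)$. The step solves the strongly convex problem

$$d^k=\arg\min_{\|d\|\le\eta_k}\ \langle g^k/\gamma_k,d\rangle+\beta_k\varphi_k(d)+\frac{h_k}2\|d\|^2,\tag{5}$$

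and is accepted if

$$\varphi_k(d^k)\le[\varphi(x^k)-\eta_k/\beta_k]_+.\tag{6}$$

Exact penalty subproblems and tests on the linearized violation are classical; see [6,19].

When $\varphi_k(d^k)=0$, the step is carried out by a procedure $\mathrm{Move}(x,d)$. For $r=2$ it simply returns $x+d$. In general it makes at most $r^3$ probes, all within distance $2\|d\|$ of $x$, and returns the last one. Section 6 proves the following property. If $\|d\|$ is small and $\nabla c(x)$ is uniformly injective, then each of these probes $y$ satisfies

$$\|y-x-sd\|\le C\|d\|^2,\qquad\|c(y)-c(x)-s\nabla c(x)^{\mathrm T}d\|\le C\|d\|^r\tag{7}$$

for some $s\in[0,1]$, with $s=1$ for the last probe.

**Algorithm 1** Paced stochastic penalty method

**Input:** $x^1$, $r$, $a$. Set $x^0=x^1$, $g^0=0$, $\beta_1=1$. **For** $k=1,2,\dots$:

1. Compute $g^k$ by (4) and $d^k$ by (5).
2. If (6) fails, set $\beta_{k+1}=\beta_k+1$ and $x^{k+1}=x^k$.
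3. Otherwise set $\beta_{k+1}=\beta_k$. Take $x^{k+1}=\mathrm{Move}(x^k,d^k)$ if $\varphi_k(d^k)=0$, and $x^{k+1}=x^k+d^k$ if not.

## 3 Preliminaries

Let $M\ge1$. Let $\mathcal X$ be a convex set that contains, for every realization, all points within distance $2$ of an iterate.

**Assumption 1** *On $\mathcal X$, the map $c$ is $C^r$, its derivatives of orders $1,\dots,r$ have norm at most $M$, $\|\nabla f\|\le M$, and $f\ge f(x^1)-M$. Also, $\varphi(x^1)\le M$.*

**Assumption 2** *For $x,y\in\mathcal X$, the vector $\nabla F(x;\xi)$ has mean $\nabla f(x)$ and variance at most $M^2$, and $\mathbb E\|\nabla F(x;\xi)-\nabla F(y;\xi)\|^2\le M^2\|x-y\|^2$.*

**Assumption 3 (Local LICQ)** *Each $x\in\mathcal X$ satisfies either (i) $\|\nabla c(x)\lambda\|\ge\|\lambda\|/M$ for all $\lambda$, or (ii) $\varphi(x)\ge1/M$ and $\|\nabla\varphi(x)\|\ge1/M$.*

*Remark 1* For compact $\mathcal X$, Assumption 3 follows, for some $M$, from the condition in [20] that $\nabla c$ is injective at all stationary points of $\varphi^2$. Otherwise, points violating it for $M\to\infty$ would accumulate at a stationary point of $\varphi^2$ where $\nabla c$ is not injective.

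We write $\mathcal P_r(M)$ for the problems, in any dimension, that satisfy Assumptions 1–3 with $\mathcal X=\mathbb R^n$ and $x^1=0$. Unless stated otherwise, constants depend only on $M,r,a$, and $C$ may change from line to line.

**Lemma 2** *Under Assumptions 1 and 2, let $e^k=g^k-\nabla f(x^k)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, we have $\|e^k\|\le C\sqrt{\eta_k}\log(2k/\delta)$ for all $k$.*

*Proof* See Appendix A. □

Fix $k_0$ so large that $\eta_{k_0}\le1/(4M^4)$ and Proposition 1 in Section 6 applies to $\|d\|\le\eta_{k_0}$. Call iteration $k$ *regular* if $k\ge k_0$ and $\varphi_k(d^k)=0$. A regular iteration is accepted and has $\varphi(x^k)\le M\eta_k<1/M$. Hence Assumption 3(i) holds at $x^k$ and (7) applies. By convexity of $\varphi_k$, the probes $y$ of a regular iteration satisfy

$$\varphi(y)\le\varphi(x^k)+C\|d^k\|^r,\qquad\varphi(x^{k+1})\le C\|d^k\|^r.\tag{8}$$

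**Lemma 3** *Under Assumptions 1 and 3, on every sample path, $\beta_k\le C$, at most $C$ iterations are not regular, and $\varphi(y)\le C\eta_k^r$ for $y=x^k$ and for every probe $y$ of iteration $k$.*

*Proof* We first show that (6) holds if $k\ge k_0$ and $\beta_k\ge12M$. We may assume $\varphi_k(d^k)>0$. Then $v=\nabla\varphi_k(d^k)$ is $\nabla c(x^k)$ applied to the normalization of $z-\Pi_{\mathcal K}z$, where $z=c(x^k)+\nabla c(x^k)^{\mathrm T}d^k$.

In case (i) of Assumption 3, $\|v\|\ge1/M$. In case (ii), since $z\mapsto z-\Pi_{\mathcal K}z$ is nonexpansive, $\|v-\nabla\varphi(x^k)\|\le2M^3\eta_k$. In both cases $\|v\|\ge1/(2M)$, so $\beta_k\|v\|\ge6$.

Optimality in (5) gives $\mu d^k=-(\beta_kv+w)$. Here $\mu\ge0$ is the multiplier of the ball, and $w=g^k/\gamma_k+h_kd^k$ satisfies $\|w\|\le2\le\beta_k\|v\|/3$. Thus $\mu>0$, $\|d^k\|=\eta_k$, and

$$-\langle v,d^k\rangle=\eta_k\frac{\langle v,\beta_kv+w\rangle}{\|\beta_kv+w\|}\ge\frac{\eta_k\|v\|}2\ge\frac{\eta_k}{\beta_k}.$$

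Convexity gives $\varphi(x^k)\ge\varphi_k(d^k)-\langle v,d^k\rangle$, which proves (6). Consequently $\beta_k\le B:=k_0+\lceil12M\rceil+1$, and fewer than $B$ steps are rejected.

Let $k_1\ge k_0$ be a sufficiently large constant. An accepted iteration $k\ge k_1$ that is not regular satisfies

$$\varphi(x^{k+1})\le\varphi(x^k)-\eta_k/B+M\eta_k^2/2\le\varphi(x^k)-\eta_k/(2B).$$

Since $\varphi(x^k)\le2Mk$ and $\sum\eta_k=\infty$, a regular iteration occurs between $k_1$ and some constant $k_2$.

After a regular iteration $k\ge k_1$, the next accepted iteration $k'\le k+B$ has $\varphi(x^{k'})\le C\eta_k^2\le\eta_{k'}/B$. By (6), it is regular too. So all accepted iterations after $k_2$ are regular. The remaining claims follow from (8) and the bound on the number of rejections. □

**Lemma 4** *Under Assumptions 1–3, let $k$ be regular and $z^k=c(x^k)+\nabla c(x^k)^{\mathrm T}d^k$. There is $\lambda^k\in N(z^k)$ with $\|\lambda^k\|\le C\gamma_k$ such that $R^k=g^k+\nabla c(x^k)\lambda^k$ satisfies*

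$$\langle R^k,d^k\rangle=-\|R^k\|\|d^k\|,\qquad\|d^k\|=\min\{\eta_k,\ \|R^k\|/(\gamma_kh_k)\},\tag{9}$$

$$f(x^{k+1})\le f(x^k)-(\|R^k\|-\|e^k\|)\|d^k\|+\|\lambda^k\|\varphi(x^k)+C\|d^k\|^2.\tag{10}$$

*Proof* The subdifferential of $\operatorname{dist}(\cdot,\mathcal K)$ at $z^k\in\mathcal K$ is the intersection of $N(z^k)$ with the unit ball. Optimality in (5) therefore gives $\lambda^k\in N(z^k)$ with $\|\lambda^k\|\le\gamma_k\beta_k$ and $R^k=-\gamma_k(h_k+\mu)d^k$. Here $\mu\ge0$ vanishes unless $\|d^k\|=\eta_k$. This proves (9). Moreover,

$$\langle g^k,d^k\rangle=\langle R^k,d^k\rangle+\langle\lambda^k,c(x^k)\rangle\le-\|R^k\|\|d^k\|+\|\lambda^k\|\varphi(x^k).$$

Since $\nabla f$ is bounded and $M$-Lipschitz, the first part of (7) gives (10). □

Both lower bounds use a constraint whose zero set is uncertain at every scale. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Let $\omega$ be increasing on $[0,1]$, with $\omega(0)=0$ and $S(\omega):=\sum_{j\ge0}2^{jr}\omega(2^{-j})<\infty$. Define

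$$W(t)=\sum_{j\ge0}\omega(2^{-j})\sum_{m\in\mathbb Z}\zeta_{jm}\,\psi(2^jt-m),$$

where the $\zeta_{jm}$ are independent and uniform on $[-2,2]$. Every realization is $C^r$, with derivatives of orders $0,\dots,r$ bounded by $C_rS(\omega)$. We say that $t$ *exposes* the coefficients with $|2^jt-m|\le1$. These determine the value and derivatives of $W$ at $t$.

Consider a single equality constraint

$$c(x,v)=v-\sum_{i=1}^Tb(t_i)W_i(t_i),\tag{11}$$

where $v\in\mathbb R$, the $t_i$ are linear functionals of $x$, and $b$ is a fixed smooth function. The $W_i$ are copies of $W$, independent of each other and of all other randomness. Assumption 3(i) holds because $\partial_vc=1$.

Let $\mathcal G_k$ be generated by the seed, the functionals, the samples $\xi^1,\dots,\xi^k$, and the coefficients exposed by the first $k$ probes. In both applications these data determine the first $k$ answers, so $y^{k+1}$ is $\mathcal G_k$-measurable.

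**Lemma 5** *Let an index $i$ and a number $s\in[0,1]$ be $\mathcal G_{k-1}$-measurable, with $|t_i(y^k)-t_i(y^l)|\ge4s$ for all $l<k$. Then*

$$\mathbb P\big(|c(y^k)|\ge|b(t_i(y^k))|\,\omega(s)\ \big|\ \mathcal G_{k-1}\big)\ge\tfrac12.$$

*Proof* The set of coefficients exposed in a round is determined before that round. By induction, the unexposed coefficients remain independent and uniform given $\mathcal G_{k-1}$.

Assume $s>0$. Choose $j$ with $s\le2^{-j}<2s$, and $m$ with $|2^jt_i(y^k)-m|\le\frac12$. For $l<k$ we have $|2^jt_i(y^l)-m|>2-\frac12$, so the coefficient $\zeta_{jm}$ of $W_i$ is unexposed. Given also all other coefficients, $c(y^k)$ is a constant minus $b(t_i(y^k))\omega(2^{-j})\zeta_{jm}$. Finally, $\zeta_{jm}$ lies in a given interval of length $2$ with probability at most $\frac12$. □

## 4 Complexity analysis

We begin with the guarantee for Algorithm 1.

**Theorem 1** *Under Assumptions 1–3, Algorithm 1 satisfies $\beta_k\le C$, $\varphi(y^k)\le Ck^{-ra}$ and $A_k\le Ck^{-ra}$ for all $k$, on every sample path. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

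$$\frac1K\sum_{k=1}^K\operatorname{res}(x^k)\le CK^{a-1}\log(2K)\log(2K/\delta)\qquad\text{for all }K\ge1.$$

*Proof* A probe made in iteration $k$ has index at most $r^3k+1$, so the first claims follow from Lemma 3.

Work on the event of Lemma 2 and put $\Lambda=\log(2K/\delta)$. Then $\gamma_k\le C\Lambda$ for $k\le K$. The boundedly many iterations that are not regular change $f$ by at most $C$ and contribute at most $C$ to the sum of residuals. Summing (10) over the regular $k\le K$ gives

$$\sum\|R^k\|\|d^k\|\le C+C\Lambda\sum_{k\le K}\eta_k^{3/2}\le C\Lambda\log(2K),$$

because $a\ge2/3$. Using the pair $(z^k,\lambda^k)$ and (9), each regular $k\le K$ satisfies

$$\operatorname{res}(x^k)\le\|R^k\|+\|e^k\|+M\eta_k\le\frac{\|R^k\|\|d^k\|}{\eta_K}+C\Lambda\big(k^{a-1}+k^{-a/2}\big).$$

Average over $k$ and use $a/2\ge1-a$. □

*Remark 2* Suppose that mean-squared smoothness is replaced by $M$-Lipschitz continuity of $\nabla f$. Delete the difference term in (4), and replace $\eta_k$ by $\eta_k^{2/3}$ in (4) and in $\operatorname{clip}_k$. The deletion adds a bias $\mathcal O(\eta_k)$ per step, which has the same order as the clipping bias. Appendix A then gives $\|e^k\|\le C\eta_k^{1/3}\log(2k/\delta)$. The proof above goes through for $a\ge3/4$, since then $\eta_k^{4/3}\le1/k$ and $a/3\ge1-a$.

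The next theorem shows that the trade-off in Theorem 1 is optimal, even without noise. As in [20], the probes are confined to a bounded set. Its radius is arbitrary and may depend on $K$.

**Theorem 2** *Let $r\ge2$, $p>0$ with $p\ne r$, and $V>0$. There are $M=M(r,p)$ and $\kappa=\kappa(r,p,V)>0$ with the following property. Fix $K$, $\varrho$, and a method whose first $K$ probes always have norm at most $\varrho$. Then there is a noise-free problem in $\mathcal P_r(M)$, with one equality constraint and a global minimizer of norm at most $M$, on which, with probability at least $0.9$, either $A_k>Vk^{-p}$ for some $k\le K$, or*

$$\min_{k\le K}\operatorname{res}(y^k)\ge\kappa K^{-[1-p/r]_+}.$$

*Proof* We combine (11) with a variant of the randomly rotated chain of Carmon et al. [7].

*Construction.* Let $T\ge200$ be chosen below and put $\epsilon=T^{-1/2}$. Draw orthonormal $u_1,\dots,u_T\in\mathbb R^n$ uniformly, and set $t_i=\langle u_i,x\rangle/\epsilon$ and $t_0=1$. Take smooth nondecreasing functions $\Psi$ and $\Phi$ as follows:

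- $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$;
- $\Phi=0$ on $(-\infty,-2]$, $\Phi'\ge1$ on $[-1,1]$, and $\Phi$ is constant on $[2,\infty)$.

Define

$$f(x,v)=\epsilon^2\sum_{i=1}^T\big[\Psi(-t_{i-1})\Phi(-t_i)-\Psi(t_{i-1})\Phi(t_i)\big].$$

In (11), let $b$ be $\epsilon^r$ times a fixed smooth cutoff that equals $0$ for $|t|\le\frac18$ and $1$ for $|t|\ge\frac14$. With $q=(p+r)/2$ and $\varsigma=K^{-p/r}/\epsilon$, take

$$\omega(s)=\varsigma^r\min\{(s/\varsigma)^q,(s/\varsigma)^{r+1}\}\ \text{ if }p<r,\qquad\omega(s)=s^q\ \text{ if }p>r.$$

Summing geometric series bounds $S(\omega)$ in terms of $r$ and $p$ only.

The $j$th derivative of the sum in (11) is $\epsilon^{r-j}$ times a combination of the tensors $u_i^{\otimes j}$ with bounded coefficients. Since $\epsilon^2T=1$ and $r\ge2$, it is bounded for $0\le j\le r$. Likewise $f$, $\nabla f$ and $\nabla^2f$ are bounded, the last being tridiagonal in the basis $(u_i)$. The feasible point with $x=2\epsilon\sum_iu_i$ is a global minimizer, and $\|x\|=2$. So every realization has the stated properties for some $M(r,p)$.

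All terms of $\partial f/\partial t_i$ are nonpositive. If $|t_T|<1$, the first index with $|t_i|<1$ has $\partial f/\partial t_i\le-\epsilon^2$, and hence $\|\nabla f\|\ge\epsilon$. The $v$-component of $\nabla f+\lambda\nabla c$ is $\lambda$, so

$$|t_T(y)|<1\quad\Longrightarrow\quad\operatorname{res}(y)\ge\epsilon/(1+M).\tag{12}$$

*The coordinates advance in order.* Let $K_i$ be the first round with $|t_i(y^k)|>\frac12$, and let $K_0=1$. For $1\le i<T$, run the method with the same seed on the truncated problem that keeps only the first $i$ terms of both sums.

Given $u_1,\dots,u_i$, the probes of this run are independent of each $u_j$ with $j>i$. They therefore satisfy $\mathbb E\,t_j^2\le T\varrho^2/(n-T)$. For large $n$, Chebyshev's inequality and a union bound give an event $\mathcal A$, of probability at least $0.98$, on which $|t_j|<\frac18$ at the first $K$ probes of the $i$th run, for all $j>i$.

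The full problem and its $i$th truncation give the same answers wherever $|t_i|\le\frac12$ and $|t_j|<\frac18$ for all $j>i$. By induction, on $\mathcal A$ their probes agree through round $\min\{K_i,K\}$. Thus, on $\mathcal A\cap\{K_T\le K\}$, we have $K_0<K_1<\dots<K_T$, and $|t_i(y^k)|<\frac18$ for $k\le K_{i-1}$.

*Advancing causes violations.* In round $k$, let $i\ge1$ be the least index with $K_i\ge k$, and put

$$s_k=\tfrac14\Big[\min\{|t_i(y^k)|,\tfrac12\}-\max\{\tfrac14,\max_{l<k}|t_i(y^l)|\}\Big]_+.$$

Put $s_k=0$ if no such index exists. The $s_k$ belonging to one index $i$ sum to at most $\frac1{16}$, with equality on $\mathcal A\cap\{K_T\le K\}$.

Let $\chi_k$ be the indicator of $|c(y^k)|\ge\epsilon^r\omega(s_k)$. Lemma 5 gives $\mathbb E[\chi_k|\mathcal G_{k-1}]\ge\frac12$. The martingale $Z=\sum_{k\le K}s_k(\mathbb E[\chi_k|\mathcal G_{k-1}]-\chi_k)$ has $\mathbb EZ^2\le\mathbb E\sum s_k^2\le T/256$. Hence $\mathbb P(Z\ge T/64)\le16/T\le0.08$. So, with probability at least $0.9$,

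$$K_T\le K\quad\Longrightarrow\quad\sum_{k\le K}s_k\chi_k>T/64.\tag{13}$$

*Small violations limit the advance.* Suppose that $A_k\le Vk^{-p}$ for all $k\le K$. The windows ending at $K,\lfloor K/2\rfloor,\lfloor K/4\rfloor,\dots,1$ partition the rounds. Jensen's inequality on each window gives

$$\sum_{k\le K}|c(y^k)|^{1/q}\le CK^{[1-p/q]_+},\qquad C=C(r,p,V).$$

If $p<r$, then $s_k\chi_k\le\varsigma(1+K^{p/q}|c(y^k)|^{1/q})$. If $p>r$, then $s_k\chi_k\le\sqrt T\,|c(y^k)|^{1/q}$. In both cases,

$$\sum_{k\le K}s_k\chi_k\le C_1\sqrt T\,K^{[1-p/r]_+},\qquad C_1=C_1(r,p,V).$$

Choose $T=\max\{200,\lceil(64C_1K^{[1-p/r]_+})^2\rceil\}$. Then (13) forces $K_T>K$, and (12) gives the residual bound. Averaging over the construction yields a fixed problem with the same probability guarantee. □

For $2r/3\le p<r$, Algorithm 1 with $a=p/r$ meets the violation bound on all of $\mathcal P_r(M)$ once $V$ is large enough. Since $M$ does not depend on $V$, Theorems 1 and 2 match up to logarithmic factors.

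## 5 Global convergence analysis

The problem in Theorem 2 depends on $K$, whereas boundedness of a penalty sequence concerns the tail of a run on one problem. We therefore study the planar family

$$F((t,v);\xi)=\ell(t)-\xi t,\qquad\xi\sim\mathcal N(\theta,1),\qquad c(t,v)=v-W(t)=0,\tag{14}$$

where $\ell(t)=2\sqrt{1+t^2}$ and $|\theta|<1$. These problems belong to $\mathcal P_r(M)$ for a fixed $M$. Each has a unique KKT point $x^*=(t^*,W(t^*))$, given by $\ell'(t^*)=\theta$. It is the global minimizer. Its multiplier is zero and $\ell''>0$, so it satisfies the second-order sufficient condition.

### 5.1 Unbounded penalty parameters

**Theorem 3** *Fix any method. For almost every $(W,\theta)$ in (14), the following holds almost surely on the event that $x^*$ lies in the closure of the probes.*

*(i) If $\omega(s)=s^r/\log^2(e/s)$, then $\limsup_{j\to\infty}2^{jp}A_{2^j}=\infty$ for every $p>3r/2$.*

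*(ii) If $\omega(s)=\exp(-\log^2(e/s))$, then $c$ is $C^\infty$ and $\limsup_{k\to\infty}A_k^{1/k}\ge1$.*

*Proof* The oracle makes sense for every real $\theta$. Draw $\theta\sim\mathcal N(0,1)$ independently of $W$ and the seed. By Fubini's theorem, it suffices to argue under the joint law.

Let $t^k$ be the first coordinate of $y^k$. Put $s_1=1$ and

$$\theta_k=\ell'(t^k),\qquad s_k=\min\Big\{1,\tfrac14\min_{l<k}|t^k-t^l|\Big\},\qquad m_k=\min\{1,\sqrt k\,s_k\}.$$

These are $\mathcal G_{k-1}$-measurable. We first show that, almost surely, $\inf_k|\theta_k-\theta|=0$ implies $\sum m_k=\infty$.

For $\rho\in(0,1]$, let $T_\rho$ be the first $k$ with $|\theta_k-\theta|\le\rho$. Then $T_\rho=k$ exactly when $\theta$ belongs to

$$[\theta_k-\rho,\theta_k+\rho]\setminus\bigcup_{l<k}[\theta_l-\rho,\theta_l+\rho].$$

This set has length at most $\min\{2\rho,8s_k\}$, because $\ell'$ is $2$-Lipschitz. Given the seed, all coefficients of $W$ and $\xi^1,\dots,\xi^{k-1}$, the variable $\theta$ is Gaussian with variance $1/k$. Its conditional density given $\mathcal G_{k-1}$ is therefore at most $\sqrt k$, and

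$$\mathbb P(T_\rho=k\mid\mathcal G_{k-1})\le\min\{8m_k,\,2\rho\sqrt k\}.$$

For every integer $L$, it follows that

$$\mathbb P\Big(\inf_k|\theta_k-\theta|=0,\ \sum_km_k\le L\Big)\le\mathbb E\sum_k\mathbb 1_{\{m_1+\dots+m_k\le L\}}\min\{8m_k,\,2\rho\sqrt k\}.$$

The terms on the right are dominated by $8m_k\mathbb 1_{\{m_1+\dots+m_k\le L\}}$, whose sum is at most $8L$. By dominated convergence, the right side tends to $0$ as $\rho\to0$. This proves the claim.

Next, let $\chi_k$ be the indicator of $|c(y^k)|\ge\omega(s_k)$. Let $T'_L$ be the first time that $\sum m_k\chi_k$ exceeds $L$. By Lemma 5,

$$\mathbb E\sum_{k\le T'_L}m_k\le2\,\mathbb E\sum_{k\le T'_L}m_k\chi_k\le2(L+1).$$

So $\sum m_k\chi_k<\infty$ almost surely implies $\sum m_k<\infty$. Therefore, almost surely on the event in the theorem,

$$\sum_k\sqrt k\,s_k\chi_k=\infty.\tag{15}$$

For (i), suppose that $A_{2^j}=\mathcal O(2^{-jp})$, and choose $r<q<2p/3$. Since $s^q\le C\omega(s)$, we have $s_k\chi_k\le C|c(y^k)|^{1/q}$. By Jensen's inequality, the indices $2^{j-1}<k\le2^j$ contribute $\mathcal O(2^{j(3/2-p/q)})$ to (15). This is summable, a contradiction.

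For (ii), $S(\omega)$ is finite for every $r$, so $c$ is $C^\infty$. If $A_k$ decays geometrically, so does $|c(y^k)|\le kA_k$. Then $s_k\chi_k=\mathcal O(e^{-\kappa\sqrt k})$ for some $\kappa>0$, which again contradicts (15). □

**Corollary 1** *Suppose that a method's penalty parameter diverges whenever its test fails infinitely often. Let the test be (3), or $\varphi(y^{k+1})\le\tau\varphi(y^k)$ with $\tau<1$, or $A_{2k}\le\tau A_k$ with $\tau<2^{-3r/2}$. On almost every problem of Theorem 3(i), almost surely, either the penalty parameter diverges or the probes stay a positive distance from $x^*$.*

*Proof* Passing any of these tests for all large $k$ gives $A_{2^j}=\mathcal O(2^{-jp})$ for some $p>3r/2$. □

### 5.2 Bounded penalty parameters

Algorithm 1 has bounded penalty parameters and comes arbitrarily close to the exponent $3r/2$. Call a KKT point *nondegenerate* if $f$ is $C^2$ near it and the Hessian of the Lagrangian is positive definite on the critical cone. Strict complementarity is not required.

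**Theorem 4** *Under Assumptions 1–3, the following holds almost surely for Algorithm 1. If an accumulation point $x^*$ of $\{x^k\}$ is a nondegenerate KKT point, then*

$$\|x^k-x^*\|=\mathcal O(k^{-a/2}\log k),\qquad\varphi(y^k)=\mathcal O\big(k^{-r(5a/2-1)}\log^rk\big).$$

*In particular, for each $p<3r/2$ there is $a<1$ such that, on every problem (14), almost surely $x^k\to x^*$ and $A_k=\mathcal O(k^{-p})$.*

*Proof* Constants $C,\kappa>0$ may now depend on the sample path. By Lemma 2, almost surely $\|e^k\|\le\varepsilon_k:=C_0k^{-a/2}\log(2k)$ for some $C_0$. Hence $\gamma_k$, $\lambda^k$ and $R^k$ are bounded. All large $k$ are regular. Since $h_k\eta_k\le1$, (9) gives

$$\kappa\eta_k\|R^k\|\le\|d^k\|\le\|R^k\|/h_k.\tag{16}$$

By Assumption 3, $\nabla c(x^*)$ is injective. Let $\lambda^*$ be the multiplier. We use three standard local consequences of LICQ and the second-order sufficient condition:

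- $f(x)\ge f(x^*)+\kappa\|x-x^*\|^2$ for feasible $x$ near $x^*$ [5];
- near $x^*$, the distance from $x$ to the feasible set is at most $C\varphi(x)$ [5];
- for $(x,\lambda)$ near $(x^*,\lambda^*)$, we have $\|x-x^*\|\le C(\|\nabla f(x)+\nabla c(x)\lambda\|+\|c_{\mathcal E}(x)\|+\|\min\{\lambda_{\mathcal I},-c_{\mathcal I}(x)\}\|)$ [11].

For $\lambda\in N(z)$, the last two terms are each at most $\|c(x)-z\|$. For $\lambda$ away from $\lambda^*$, the first term is bounded away from zero. Thus, for a large $\Lambda\ge\sup_k\|\lambda^k\|$ and all $x$ in some ball of radius $2\rho$ about $x^*$,

$$D(x):=f(x)-f(x^*)+\Lambda\varphi(x)\ge\kappa_0\|x-x^*\|^2,\qquad\|x-x^*\|\le C\operatorname{res}(x).\tag{17}$$

*Convergence of the iterates.* Let $k$ be large and $\|x^k-x^*\|\le\rho$. Put $D_k=D(x^k)$ and $\vartheta=\|R^k\|+\varepsilon_k$. By (7) and (16),

$$\|\nabla f(x^{k+1})+\nabla c(x^{k+1})\lambda^k\|\le C\vartheta,\qquad\|c(x^{k+1})-z^k\|\le C\vartheta^2.$$

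By (17), $\|x^{k+1}-x^*\|\le C\vartheta$. Expand $f+\langle\lambda^k,c\rangle$ about $x^{k+1}$ and evaluate at $x^*$. Since $\langle\lambda^k,z^k\rangle=0\ge\langle\lambda^k,c(x^*)\rangle$, this gives $D_{k+1}\le C\vartheta^2$.

If $\|R^k\|\ge4\varepsilon_k$, then (8), (10), (16) and $h_k\to\infty$ also give

$$D_{k+1}\le D_k-\tfrac12\|R^k\|\|d^k\|\le D_k-\kappa\eta_k\|R^k\|^2.$$

Combining the two estimates, in either case

$$D_{k+1}\le\max\{C\varepsilon_k^2,\ D_k/(1+\kappa\eta_k)\}.\tag{18}$$

There are arbitrarily large $k$ with $\|x^k-x^*\|\le\rho$ and $D_k<\kappa_0\rho^2$. By (17) and (18), both properties then persist. Because $a<1$, we have $\varepsilon_k^2/\varepsilon_{k+1}^2\le1+\kappa\eta_k$ for large $k$. Hence (18) yields $D_k=\mathcal O(\varepsilon_k^2)$, and $\|x^k-x^*\|=\mathcal O(\varepsilon_k)$.

*Length of the steps.* It follows that

$$R^k=\nabla c(x^k)(\lambda^k-\lambda^*)+\mathcal O(\varepsilon_k),\qquad\|\lambda^k-\lambda^*\|\le C(\|R^k\|+\varepsilon_k).\tag{19}$$

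Put $S_k=-\langle\lambda^*,z^k\rangle\ge0$. Since $\lambda^k\in N(z^k)$,

$$-\langle\lambda^k-\lambda^*,z^k-z^{k-1}\rangle\le S_{k-1}-S_k.$$

Also, $\nabla c(x^k)^{\mathrm T}d^k=z^k-z^{k-1}+\mathcal O(\eta_k^2)$ by (7). Taking the inner product of (19) with $-d^k$ gives, for some $C_1\ge1$,

$$\|R^k\|\|d^k\|+S_k\le S_{k-1}+C_1\varepsilon_k\|d^k\|+C_1(\|R^k\|+\varepsilon_k)\eta_k^2.\tag{20}$$

If $S_k>0$, some $i$ has $\lambda_i^*>0$ and $z_i^k<0$, so $\lambda_i^k=0$. For large $k$, (19) then bounds $\|R^k\|$ away from zero, and (16) and (20) give $S_k\le S_{k-1}-\kappa\eta_k$. Since $\sum\eta_k=\infty$, we conclude that $S_k=0$ for all large $k$.

Now either $\|R^k\|\le2C_1\varepsilon_k$, and (16) gives $\|d^k\|\le2C_1\varepsilon_k/h_k$, or (20) gives $\|d^k\|\le4C_1\eta_k^2$. In both cases $\|d^k\|=\mathcal O(k^{1-5a/2}\log k)$. The violation bound follows from (8).

Finally, on (14), Theorem 1 almost surely provides a subsequence with $\operatorname{res}(x^k)\to0$. Along it, $\ell'(t)\to\theta$ and $c\to0$, so $x^*$ is an accumulation point. It remains to note that $r(5a/2-1)\to3r/2$ as $a\to1$. □

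## 6 Step computation

We now construct $\mathrm{Move}$. It is a predictor-corrector scheme in the sense of numerical continuation [2]. The nodes are graded so that every predictor, including the first, has error $\mathcal O(\|d\|^r)$.

Write $J=\nabla c(x)^{\mathrm T}$, let $J^+$ be its pseudoinverse, and put $\eta=\|d\|$. Define

$$X(t,w)=x+td/\eta+J^+w,\qquad E(t,w)=c(X(t,w))-c(x)-tJd/\eta,\qquad t_i=\eta^{r/(i+1)}.$$

**Algorithm 2** $\mathrm{Move}(x,d)$

1. If $r=2$, or $\eta\notin(0,1)$, or $J$ lacks full row rank, return $x+d$.
2. For $i=1,\dots,r-1$:
   - Let $Q_i$ be the polynomial of degree at most $i$ with $Q_i(0)=Q_i'(0)=0$ and $Q_i(t_l)=w_l$ for $l<i$. Set $w=Q_i(t_i)$.
   - If $i<r-1$, apply $w\leftarrow w-E(t_i,w)$ exactly $r^2$ times, and call the result $w_i$.
3. Return $X(\eta,w)$.

If $\|J^+w\|>\eta$ at any time, stop and return $x+d$.

Counting the returned point, there are at most $(r-2)r^2+1\le r^3$ probes, all within $2\eta$ of $x$.

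**Proposition 1** *Let $x$ be an iterate at which Assumption 3(i) holds, and suppose Assumption 1. There is $\bar\eta=\bar\eta(M,r)>0$ such that the probes of Algorithm 2 satisfy (7) whenever $\|d\|\le\bar\eta$.*

*Proof* For $r=2$ or $d=0$, this is Taylor's theorem. Otherwise, at $(0,0)$ we have $E=0$, $\partial_tE=0$ and $\partial_wE=I$. The implicit function theorem gives a $C^r$ curve $Y$ on $[0,\bar\eta]$ with $E(t,Y(t))=0$ and $Y(0)=Y'(0)=0$, whose derivatives up to order $r$ are bounded by $C$.

For $0\le t\le\eta$ and $\|w\|\le\eta$, we have $\|I-\partial_wE\|\le C\eta$. Each update therefore multiplies $\|w-Y(t_i)\|$ by at most $C\eta<1$.

We prove by induction on $i$ that $\|Q_i(t_i)-Y(t_i)\|\le C\eta^r$. For $l<i$, the hypothesis and the $r^2$ updates give $\|w_l-Y(t_l)\|\le C\eta^{r+r^2}$.

The Hermite interpolant of $Y$ at the nodes $0,0,t_1,\dots,t_{i-1}$ has error at most $Ct_i^{i+1}=C\eta^r$ at $t_i$. Its value there differs from $Q_i(t_i)$ by

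$$\sum_{l<i}(w_l-Y(t_l))\,\frac{t_i^2}{t_l^2}\prod_{j<i,\ j\ne l}\frac{t_i-t_j}{t_l-t_j}.$$

For small $\eta$ we have $t_{l+1}\ge2t_l$. Each scalar weight is then at most $t_1^{-r}=\eta^{-r^2/2}$ in absolute value. The sum is $\mathcal O(\eta^r)$, which completes the induction.

Thus every $w$ used at node $t_i$ satisfies $\|w\|\le C\eta^2$ and $\|E(t_i,w)\|\le C\eta^r$. The safeguard is never triggered, and (7) holds with $s=t_i/\eta$. The last node is $t_{r-1}=\eta$. □

## 7 Conclusions

We have determined how fast observed constraint violations can decay for $C^r$ constraints. The exponent $2r/3$ is compatible with the optimal stationarity rate, larger exponents cost stationarity along the line $K^{p/r-1}$, and $3r/2$ is the critical exponent for convergence under noise. Geometric feasibility tests therefore cannot keep the penalty bounded in general, whereas the test (6) does so on every sample path.

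We do not settle the logarithmic factors or the exact behavior at $p=r$ and $p=3r/2$. The lower bounds use an equality constraint known only through evaluations. Algorithm 1 solves (5) exactly, which costs more than the Cauchy step of AdaSSP, and we have not tested it numerically.

## Appendix A: Proof of Lemma 2

*Proof* We use the decomposition into bias and martingale terms from [13,20]. Let $Y_k$ and $Y_k'$ be the two vectors clipped in (4), and let $\mathbb E_k$ denote expectation given $\xi^1,\dots,\xi^{k-1}$. Then $e^k=(1-\eta_k)e^{k-1}+Z_k$, where

$$Z_k=(1-\eta_k)(\operatorname{clip}_kY_k-\mathbb E_kY_k)+\operatorname{clip}_kY_k'-\mathbb E_kY_k'.$$

Since $\|x^k-x^{k-1}\|\le4\eta_k$, both $Y_k$ and $Y_k'$ have conditional second moment at most $C\eta_k^2$. Moreover, $\|\operatorname{clip}_kY-Y\|\le\|Y\|^2/\sqrt{\eta_k}$. Hence

$$\|\mathbb E_kZ_k\|\le C\eta_k^{3/2},\qquad\|Z_k-\mathbb E_kZ_k\|\le4\sqrt{\eta_k},\qquad\mathbb E_k\|Z_k-\mathbb E_kZ_k\|^2\le C\eta_k^2.$$

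Fix $k$ and put $\pi_s=\prod_{i=s+1}^k(1-\eta_i)$. Because $\eta_1=1$, we have $e^k=\sum_{s=1}^k\pi_sZ_s$. From $\eta_i\ge1/i$ we get $\pi_s\le s/k$, and so $\pi_s^a\eta_s^\nu\le\eta_k^\nu$ for $\nu\in\{\frac12,1\}$. Concavity gives $\pi_s^{1-a}-\pi_{s-1}^{1-a}\ge(1-a)\eta_s\pi_s^{1-a}$. Telescoping yields

$$\sum_{s=1}^k\pi_s\eta_s^{1+\nu}\le\frac{\eta_k^\nu}{1-a}.$$

Thus $\|\sum_s\pi_s\mathbb E_sZ_s\|\le C\sqrt{\eta_k}$. The martingale $U=\sum_s\pi_s(Z_s-\mathbb E_sZ_s)$ has increments bounded by $H=4\sqrt{\eta_k}$, and its conditional variances sum to at most $\sigma^2=C\eta_k$. For such Hilbert space martingales, the Bernstein inequality of [17] states that

$$\mathbb P(\|U\|\ge u)\le2\exp\Big(-\frac{u^2}{2(\sigma^2+Hu/3)}\Big).$$

Apply it with failure probability $\delta/(2k^2)$ and take a union bound over $k$. □
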